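# Non-crossing quantile estimates when additive response surfaces cross

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional quantiles are additive at all levels when the units of a population have additive response surfaces that never cross. We study what remains of the dimension reduction when this ordering is dropped. Each unit has its own random additive surface, which is independent of its covariates and is observed at one point. Suppose that the response is bounded and the components lie in a Hölder ball of order $s\ge2$, with an otherwise arbitrary distribution. We show that the minimax $L^1$ risk for the conditional quantile function in dimension $d\ge2$ has the exact order
$$n^{-(d+2-1/s)/(4d+2-2/s)}.$$
The one-dimensional rate is therefore lost, but the exponent exceeds $1/4$ in every dimension. For marginal effects we consider arbitrary mixtures of additive quantile models with smooth errors. We construct non-crossing estimates that are asymptotically normal at the one-dimensional rate in every fixed dimension. They require two derivatives in the covariates, a positive conditional density at the quantiles, and a continuous positive design density.

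Keywords and Phrases: conditional quantiles, additive models, unobserved heterogeneity, marginal integration, minimax rates, monotone rearrangements

## 1 Introduction

Quantile regression [see Koenker and Bassett (1978)] describes how covariates act on the whole distribution of a response. With several covariates, a standard protection against the curse of dimensionality is the model

$$Q(\alpha|\mathbf x)=c(\alpha)+\sum_{k=1}^dQ_k(\alpha|x_k),\qquad \alpha\in(0,1).\tag{1.1}$$

De Gooijer and Zerom (2003) and Kong, Linton and Xia (2010) estimate its components by marginal integration [see Linton and Nielsen (1995)]. Dette and Scheder (2007) combine this method with rearrangements and obtain marginal effects that do not cross. These methods attain the one-dimensional rate under smoothness assumptions that grow with $d$. Horowitz and Lee (2005) and Lee, Mammen and Park (2010) avoid such assumptions by fitting the additive structure directly.

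Imposed at all levels, (1.1) contains two different restrictions. To separate them, write

$$Y=G(\mathbf X)=\sum_{k=1}^dG_k(X_k),\tag{1.2}$$

where $G$ is a random function, independent of $\mathbf X$, which is drawn anew for each unit. Model (1.1) corresponds to $G=Q(U|\cdot)$ with a uniform variable $U$. It says that the individual surfaces are additive, and also that they are ordered. The second property is fragile. Pooling two subpopulations, omitting an independent covariate or giving the units random slopes preserves (1.2), but in general destroys (1.1) [see Section 4].

We ask whether additivity of the individual responses is by itself enough to remove the curse of dimensionality. The answer has two parts.

The first part concerns the whole function $Q$. Let $Y$ be bounded and let the $G_k$ lie in a Hölder ball of order $s\ge 2$. No further condition is placed on the law of $G$ or on the law of $\mathbf X\in[0,1]^d$. For $d\ge2$ the minimax $L^1$ risk has the exact order $n^{-\rho}$, where

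$$\rho=\frac{d+2-1/s}{2(2d+1-1/s)}=\frac14+\frac{3-1/s}{4(2d+1-1/s)}.\tag{1.3}$$

For $s=2$ and $d=2,3,4$ the exponents are $7/18$, $9/26$ and $11/34$. The one-dimensional exponent $2/5$ is thus out of reach already with two covariates, but no dimension pushes the exponent below $1/4$. The optimal estimate is non-crossing on the entire cube.

The second part concerns the marginal effect

$$q_1(\alpha|x_1)=\int Q(\alpha|x_1,x_{\underline1})\,p_{\underline1}(x_{\underline1})\,dx_{\underline1},\tag{1.4}$$

where $p_{\underline1}$ is the density of $X_{\underline1}=(X_2,\dots,X_d)$. Here we let the population be an arbitrary mixture of latent types, each of which follows a smooth model of the form (1.1). We assume that the design density and the conditional density at the quantiles are positive. Although $Q$ need not be additive, $q_1$ can be estimated without crossings at the rate $n^{-2/5}$, with the limiting variance that Dette and Scheder (2007) obtain under (1.1). In every dimension, two derivatives in the covariates and a continuous design density suffice.

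General results on distributional regression do not give these conclusions. The theorem of Dombry, Modeste and Pic (2023) applies to (1.2) and yields the rate $n^{-1/(d+2)}$. Tang and Yang (2025) treat further smoothness classes. For linear random coefficients and Gaussian noise of known variance, Jiang and Guntuboyina (2021) obtain nearly parametric rates for the conditional density. In (1.2) the heterogeneity is infinite-dimensional and there is no known noise law.

Several of our tools have earlier sources. Dimension-free bounds for convex hulls are familiar from Ball and Pajor (1990) and Barron (1993), and Siegel and Xu (2024) give sharp entropy bounds for hulls of ridge functions. Our upper bound uses sparse grids [Smolyak (1963)], minimum distance estimation [Yatracos (1985)] and a multiscale bound for the Wasserstein distance [compare Niles-Weed and Berthet (2022)]. The estimate of $q_1$ uses a locally smoothed bias correction in the spirit of Kennedy, Ma, McHugh and Small (2017), a variant of the balancing weights of Hirshberg and Wager (2021), and a rearrangement [see Dette and Volgushev (2008) and Chernozhukov, Fernández-Val and Galichon (2010)]. To our knowledge, the rate (1.3) and the limit theorem for mixtures of additive quantile models are new.

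Section 2 defines the models and the estimates, and Section 3 states the results. Section 4 gives examples and describes the limits of the results. All proofs are in Section 5.

## 2 Mixture fits and balanced marginal integration

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent copies of $(\mathbf X,Y)$, where $\mathbf X$ has the law $P_X$ on $[0,1]^d$.

### The quantile surface

Fix $s\ge1$ and $L\ge1$, and put $m=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup-norms of the derivatives of order $0,\dots,m$ and the Hölder constant of order $s-m$ of the $m$th derivative. Define

$$\mathcal G=\Big\{g:[0,1]^d\to[0,1]\ \Big|\ g(\mathbf x)=\sum_{k=1}^dg_k(x_k),\ \|g_k\|_{C^s}\le L\Big\}.$$

For a probability measure $\nu$ on $\mathcal G$ let $F_\nu(y|\mathbf x)=\nu\{g:g(\mathbf x)\le y\}$, and let $Q_\nu$ be the corresponding quantile function. We assume (1.2) with $G\sim\mu$, so that $Q=Q_\mu$. The measure $\mu$ itself is not identified. The loss is

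$$W(\hat Q,Q)=\int\!\!\int_0^1|\hat Q(\alpha|\mathbf x)-Q(\alpha|\mathbf x)|\,d\alpha\,P_X(d\mathbf x).\tag{2.1}$$

For $\hat Q=Q_\nu$ the inner integral is the Wasserstein distance $\int|F_\nu-F_\mu|\,dy$.

We fit $\nu$ to the data at all resolutions of the response simultaneously. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $T\in\{1,2,4,\dots\}$ and $y\in[0,2\pi]$ set

$$\psi_T(y)=\frac T{2\pi}\sum_{t\in\mathbb Z\setminus\{0\}}\frac{\chi_0(t/T)-\chi_0(2t/T)}{it}\,e^{ity},\qquad \psi_T^\nu(\mathbf x,y)=\int\psi_T(y-g(\mathbf x))\,\nu(dg),\tag{2.2}$$

where the real function $\psi_T$ is extended periodically. Write $N$ for covering numbers with centres in the covered set, and put

$$H_T(\epsilon)=1+\sup_{P'}\log N\big(\epsilon,\{\psi^\nu_T\}_\nu,L^2(P'\otimes dy)\big),\qquad a_T=\inf_{\epsilon>0}\Big\{\epsilon+\sqrt{H_T(\epsilon)/n}\Big\}.\tag{2.3}$$

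The supremum runs over all probability measures on $[0,1]^d$.

For each $T\le n$ choose an $\epsilon$ at which the last expression in braces is at most $2a_T$. Take a minimal $\epsilon$-net $\psi_T^{\nu_1},\psi_T^{\nu_2},\dots$, with $P'$ equal to the empirical law of the covariates. With $\sigma_{ab}=\operatorname{sign}(\psi_T^{\nu_a}-\psi_T^{\nu_b})$ define

$$S_T(\nu)=\max_{a,b}\Big|\frac1n\sum_{i=1}^n\int_0^{2\pi}\sigma_{ab}(\mathbf X_i,y)\{\psi_T(y-Y_i)-\psi_T^\nu(\mathbf X_i,y)\}\,dy\Big|.\tag{2.4}$$

Let $\hat\nu$ minimize $\sum_{T\le n}S_T(\nu)/T$ up to $1/n$, and set $\hat Q=Q_{\hat\nu}$. As a quantile function, $\hat Q(\cdot|\mathbf x)$ is non-decreasing for every $\mathbf x$.

### The marginal effects

Inference at a fixed level requires a conditional density. We therefore give each latent type a smooth error, and we now allow $Y$ to be unbounded. A *type* is a pair $v=(g,\Phi)$, where $g(e,\mathbf x)=\sum_kg_k(e,x_k)$ for $e\in\mathbb R$, such that

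$$\partial_eg\ge1/L,\tag{2.5}$$

$$\partial_e^a\partial_{x_k}^bg_k\ \text{ is continuous and bounded in modulus by }L(1+|e|)\quad\text{for }a+b\le5,\ b\le2,\tag{2.6}$$

$$\Phi\ \text{ is a distribution function with four continuous derivatives bounded by }L.\tag{2.7}$$

A unit of type $v$ has the response $Y=g(\varepsilon,\mathbf X)$ with $\varepsilon\sim\Phi$. Its conditional distribution function is $F_v(y|\mathbf x)=\Phi(g^{-1}(y,\mathbf x))$, and its conditional quantiles are additive. Type and error are independent of $\mathbf X$, and the type has an arbitrary law $\mu$. Hence

$$F(y|\mathbf x)=F_\mu(y|\mathbf x)=\int F_v(y|\mathbf x)\,\mu(dv).\tag{2.8}$$

This is again a model of the form (1.2). In connection with (2.8), the letters $\mu$ and $\nu$ denote laws of types.

Fix $x_1\in(0,1)$, an interval of levels $A=[\alpha_0,\alpha_1]\subset(0,1)$ and a bound $R$ for the quantiles at these levels. Let $K$ be a bounded symmetric probability density on $[-1,1]$. Put $K_h=K(\cdot/h)/h$ and $\mathcal S=[x_1-h,x_1+h]\times[0,1]^{d-1}$. Let $p$ be the density of $\mathbf X$ and let $\omega=p_{\underline1}/p$. We take $n$ even and split the sample into halves $\mathcal I$ and $\mathcal I'$.

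*Step 1: pilot estimate.* Let $\chi$ be smooth, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. For functions $u(y|\mathbf z)$, with primes denoting derivatives in $y$, put

$$\langle u_1,u_2\rangle_{\mathbf z}=\int(\chi u_1)''(\chi u_2)''\,dy,\qquad \ell_u(\mathbf z,y)=-\chi(y)(\chi u)'''(y|\mathbf z)-\int_y^\infty\chi'(t)(\chi u)'''(t|\mathbf z)\,dt.$$

Integration by parts gives

$$E[\ell_u(\mathbf X,Y)\,|\,\mathbf X=\mathbf z]=-\int(\chi F)'(\chi u)'''\,dy=\langle F,u\rangle_{\mathbf z}.\tag{2.9}$$

Let $\tilde F$ minimize, up to $1/n$ and over all mixtures $F_\nu$, the least squares criterion

$$\frac2{nh}\sum_{i\in\mathcal I',\ \mathbf X_i\in\mathcal S}\big\{\|F_\nu\|^2_{\mathbf X_i}-2\ell_{F_\nu}(\mathbf X_i,Y_i)\big\}.$$

Let $\tilde Q$ be its quantile function and let $\tilde f_\alpha(\mathbf z)=\tilde F'(\tilde Q(\alpha|\mathbf z)|\mathbf z)$. Let $\tilde\omega$ be the estimate of $\omega$ given by the histogram of the covariates in $\mathcal I'$, with cells of side $1/\lceil\log n\rceil$.

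*Step 2: weights.* For $w\in\mathbb R^{\mathcal I}$ define

$$\mathbb Mu=\frac2n\sum_{j\in\mathcal I}\int K_h(x_1-t)\,u(t,X_{j\underline1})\,dt,\qquad \mathbb B_wu=\frac2n\sum_{i\in\mathcal I}w_iK_h(x_1-X_{i1})\,u(\mathbf X_i).$$

If $\nu$ were the true law, the error $Q-\tilde Q$ would be approximately

$$u_{\nu,\alpha}(\mathbf z)=\frac{\alpha-F_\nu(\tilde Q(\alpha|\mathbf z)|\mathbf z)}{\tilde f_\alpha(\mathbf z)}.$$

Let $\mathcal U$ be the set of all $u_{\nu,\alpha}$ with $\alpha\in A$ and $\sup_{\mathcal S}|u_{\nu,\alpha}|\le\delta_n:=1/\log(nh)$. Choose $\hat w$ to minimize the convex function

$$\max_{i\in\mathcal I}|w_i-\tilde\omega(\mathbf X_i)|+\sqrt{nh}\,\sup_{u\in\mathcal U}|\mathbb B_wu-\mathbb Mu|.\tag{2.10}$$

*Step 3: corrected marginal integration.* Compute

$$\mathbb M\tilde Q(\alpha|\cdot)+\frac2n\sum_{i\in\mathcal I}\hat w_iK_h(x_1-X_{i1})\,\frac{\alpha-1\{Y_i\le\tilde Q(\alpha|\mathbf X_i)\}}{\tilde f_\alpha(\mathbf X_i)}.\tag{2.11}$$

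If a quantity in Steps 1–3 is undefined, replace (2.11) by zero. This happens with probability tending to zero under the assumptions below. Repeat the three steps with the halves interchanged, and let $\check q(\alpha)$ be the average of the two results.

*Step 4: rearrangement.* For $\alpha\in(\alpha_0,\alpha_1]$ set

$$\hat q_1(\alpha|x_1)=\inf\Big\{y:\int_A1\{\check q(\alpha')\le y\}\,d\alpha'\ge\alpha-\alpha_0\Big\}.\tag{2.12}$$

This estimate is non-decreasing in $\alpha$ for every sample. The other marginal effects are treated in the same way.

## 3 Asymptotic properties

Let $\mathcal R_n=\inf_{\bar Q}\sup_{\mu,P_X}E\,W(\bar Q,Q_\mu)$. The infimum runs over all estimates, and the supremum over all laws $\mu$ on $\mathcal G$ and $P_X$ on $[0,1]^d$. Recall $\rho$ from (1.3) and put $\rho_0=s/(2s+1)$.

**Theorem 3.1.** *Let $d\ge2$, $s\ge1$, $L\ge1$ and $n\ge2$. There are positive constants $c,C$, depending only on $(d,s,L)$, for which (a) and (b) hold.*

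*(a) If $\rho<\rho_0$, which is the case whenever $s\ge2$, then*
$$c\,n^{-\rho}\le\mathcal R_n\le C\,n^{-\rho}.$$

*(b) If $\rho\ge\rho_0$, then $c\,n^{-\rho_0}\le\mathcal R_n\le C\,n^{-\rho_0}(\log n)^{d+1}$.*

*The upper bounds are attained by the non-crossing estimate $\hat Q$. The lower bounds hold already for the uniform design and uniformly bounded conditional densities. Moreover, for a constant $C_s$ depending only on $s$,*

$$\sup_{\mu,P_X}E\,W(\hat Q,Q_\mu)\le C_s\Big(\frac{d^{1+1/s}L^{1/s}}n\Big)^{1/4}.\tag{3.1}$$

**Remark 3.1.** The exponent can be understood as follows. At resolution $1/T$ in the response, a mixture of additive surfaces has about $T^{d+1}$ degrees of freedom, as many as an unrestricted conditional density. Estimating them costs $T^{d-1}/n$ in squared error of the distribution function. A single additive surface, however, is described at this resolution by about $T^{1/s}$ bits. Convexity therefore caps the same cost at $T^{-2}(T^{1+1/s}/n)^{1/2}$. The two expressions agree at $T=n^{1/(2d+1-1/s)}$, where both equal $n^{-2\rho}$. The second bound alone gives (3.1), and hence consistency whenever $d^{1+1/s}=o(n)$.

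For the marginal effects write $f_\alpha(\mathbf x)=F'(Q(\alpha|\mathbf x)|\mathbf x)$ and $\kappa_2(K)=\frac12\int t^2K(t)\,dt$. We assume, for some $c_0>0$,

$$p\ \text{ is continuous and positive on }[0,1]^d,\tag{3.2}$$

$$|Q(\alpha|\mathbf x)|\le R-c_0\quad\text{and}\quad f_\alpha(\mathbf x)\ge c_0\qquad\text{for }\alpha\in A,\ \mathbf x\in[0,1]^d,\tag{3.3}$$

$$nh\to\infty,\qquad nh^5=O(1).\tag{3.4}$$

**Theorem 3.2.** *Let $d\ge2$ be arbitrary but fixed, and assume (2.5)–(2.8) and (3.2)–(3.4). Then, uniformly in $\alpha\in(\alpha_0,\alpha_1]$,*

$$\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)=\kappa_2(K)h^2\,\partial^2_{x_1}q_1(\alpha|x_1)+Z_n(\alpha)+o_p\big((nh)^{-1/2}\big),$$

*where*

$$Z_n(\alpha)=\frac1n\sum_{i=1}^nK_h(x_1-X_{i1})\frac{\omega(\mathbf X_i)}{f_\alpha(\mathbf X_i)}\big(\alpha-1\{Y_i\le Q(\alpha|\mathbf X_i)\}\big).$$

*The process $\sqrt{nh}\,Z_n$ converges weakly in $\ell^\infty(A)$ to a centred Gaussian process with covariance*

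$$(\alpha\wedge\alpha'-\alpha\alpha')\int K^2(t)\,dt\int\frac{p^2_{\underline1}(x_{\underline1})}{p(x_1,x_{\underline1})\,f_\alpha(x_1,x_{\underline1})\,f_{\alpha'}(x_1,x_{\underline1})}\,dx_{\underline1}.\tag{3.5}$$

*The bound $\sup_\alpha|\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)|=O_p((nh)^{-1/2})$ holds uniformly over all $\mu$ that satisfy (3.3).*

**Remark 3.2.** The choice $h\asymp n^{-1/5}$ gives the rate $n^{-2/5}$. For $\alpha=\alpha'$, formula (3.5) is the variance in Theorem 3.1 of Dette and Scheder (2007). Inverting an estimated distribution function leaves a remainder that is quadratic in the pilot error. With a kernel pilot this remainder grows with $d$, which is why smoothness of increasing order is needed there. The mixture pilot has squared error $o_p((nh)^{-1/2})$ in every dimension. The balancing weights remove the need for any rate of convergence of $\tilde\omega$.

The last result shows that smooth errors do not restore the one-dimensional rate for the surface itself.

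**Theorem 3.3.** *Let $d\ge2$, let $\mathbf X$ be uniform and let $A=[1/4,3/4]$. Suppose that $L$, $R$ and $1/c_0$ exceed constants depending only on $d$. Then there is a $c>0$ such that every estimate $\bar Q$ satisfies*

$$\sup_\mu E\int\!\!\int_A|\bar Q(\alpha|\mathbf x)-Q(\alpha|\mathbf x)|\,d\alpha\,d\mathbf x\ge c\,n^{-(d+8)/(4d+14)},$$

*where the supremum runs over the mixtures (2.8) that satisfy (3.3).*

This exponent is below $2/5$ for $d\ge5$ and tends to $1/4$. In these dimensions the marginal effects converge polynomially faster than any estimate of the surface. We do not claim that the exponent in Theorem 3.3 is sharp.

## 4 Examples and scope

**Example 4.1.** Let $Y=V(X_1+X_2)+\varepsilon$, where $V=\pm1$ is a fair sign, $\varepsilon$ is standard normal, and $V,\varepsilon,\mathbf X$ are independent. Each of the two types follows a linear model. With $z_\alpha$ denoting the normal quantile, a Taylor expansion at the origin gives

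$$Q(\alpha|\mathbf x)=z_\alpha+\tfrac12z_\alpha(x_1+x_2)^2+O\big((x_1+x_2)^4\big).$$

Thus (1.1) fails at every level except the median, while the mixture model (2.8) holds.

**Example 4.2.** Suppose that a single type describes the response as a function of $(\mathbf X,\mathbf X')$, where $\mathbf X'$ is independent of $\mathbf X$ and is not recorded. Each value of $\mathbf X'$ then defines a type for $\mathbf X$, after $L$ has been enlarged if necessary. Hence (2.8) holds for the observed data.

The marginal effect keeps a structural meaning in such cases. Implicit differentiation of (2.8) gives

$$\partial_{x_1}Q(\alpha|\mathbf x)=E\big[\partial_{x_1}g_1(\varepsilon,x_1)\,\big|\,\mathbf X=\mathbf x,\ Y=Q(\alpha|\mathbf x)\big],$$

which is the identity of Hoderlein and Mammen (2007). The slope of $q_1$ is therefore an average of the individual slopes of the units located at the $\alpha$-quantile.

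Our results concern attainable accuracy. The estimates use the constants $s$, $L$ and $R$ and involve optimization over infinite-dimensional sets. We provide neither an efficient algorithm nor a simulation study. Independence of the heterogeneity and the covariates is used throughout.

## 5 Appendix: proofs of the main results

The letters $c,C$ denote positive constants that do not depend on $n$, $T$, $h$ or $\mu$. We write $P$ and $P_n$ for population and sample averages. All function classes are separable in the uniform norm, so approximate minimizers can be chosen measurably.

We use two standard facts. First, a Hölder ball of order $s$ on a box in $\mathbb R^k$ has uniform entropy $O(\epsilon^{-k/s})$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. In particular,

$$\log N(\delta,\mathcal G,\|\cdot\|_\infty)\le C_s\Lambda\,\delta^{-1/s},\qquad\Lambda=d(dL)^{1/s}.\tag{5.1}$$

Second, let $\mathrm w(\mathcal A)$ be the Gaussian width of a subset $\mathcal A$ of a Hilbert space, that is, the expected supremum of the isonormal process over $\mathcal A$. It is subadditive under sums of sets and is unchanged by taking the closed convex hull. The inequalities of Sudakov and Dudley [see Ledoux and Talagrand (1991)] state that

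$$c\,\epsilon\sqrt{\log N(\epsilon,\mathcal A)}\le\mathrm w(\mathcal A)\le C\int_0^\infty\sqrt{\log N(t,\mathcal A)}\,dt.\tag{5.2}$$

### Upper bounds for the surface

**Lemma 5.1.** *Let $\epsilon_T=T^{-(d-1/s)/2}$. For all $\epsilon>0$ and $u\ge1$,*

$$H_T(\epsilon)\le1+C_s\Lambda\,T^{1+1/s}\epsilon^{-2},\tag{5.3}$$

$$H_T(\epsilon_T/u)\le C\,T^{d+1}u^{1/s}\log^{2d}(eu).\tag{5.4}$$

**Proof.** Fix $P'$ and let $\|\cdot\|$ be the norm of $L^2(P'\otimes dy)$. Suppose that a map $g\mapsto\Xi(g)$ satisfies

$$\|\Xi(g)-\Xi(\bar g)\|\le C\sqrt T\,\min\{\eta,\ T\|g-\bar g\|_\infty\}.\tag{5.5}$$

Then (5.1) and (5.2) give

$$\mathrm w(\Xi(\mathcal G))\le C\sqrt{\Lambda T}\int_0^\eta(T/t)^{1/(2s)}dt\le C\sqrt\Lambda\;T^{(1+1/s)/2}\,\eta^{1-1/(2s)}.\tag{5.6}$$

Write $\psi_T(y)=\sum_{|t|\le2T}c_te^{ity}$, where the $c_t$ are bounded by a universal constant. Then

$$\psi_T(y-g(\mathbf x))=\sum_{|t|\le2T}c_te^{ity}\prod_{k=1}^de^{-itg_k(x_k)}.\tag{5.7}$$

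By Parseval's identity in $y$, this map satisfies (5.5) with $\eta=1$ and a universal constant. The functions $\psi_T^\nu$ lie in the closed convex hull of its range. Sudakov's inequality now proves (5.3).

For (5.4) we use the product form in (5.7). Let $\Pi_j$ be piecewise polynomial interpolation of degree $\lceil s\rceil-1$ on $2^jT$ equal subintervals of $[0,1]$, with the same relative nodes in each. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These operators are uniformly bounded in the sup-norm, and $\Delta_j$ has rank at most $C2^jT$. Since $s\ge1$, the chain rule gives $\|e^{-itg_k}\|_{C^s}\le CT^s$ for $|t|\le2T$. Consequently

$$\|\Delta_je^{-itg_k}\|_\infty\le C2^{-js}.$$

For $\mathbf j\in\mathbb N_0^d$ put $|\mathbf j|=j_1+\dots+j_d$, and let $\Xi_{\mathbf j}(g)$ be the result of applying $\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$ to (5.7) in the variable $\mathbf x$. The series $\sum_{\mathbf j}\Xi_{\mathbf j}(g)$ converges uniformly to (5.7). By the last display and the boundedness of the operators, $\Xi_{\mathbf j}$ satisfies (5.5) with $\eta=2^{-s|\mathbf j|}$.

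Choose the integer $J\ge0$ with $u^{1/s}\le2^J<2u^{1/s}$. Split each $\psi_T^\nu$ into a main part, which collects the terms with $|\mathbf j|\le J$, and a remainder. The main parts lie in a linear space of dimension

$$D\le CT^{d+1}2^J(1+J)^{d-1}.$$

By (5.6), summed over $|\mathbf j|>J$, the set of remainders has Gaussian width at most

$$CT^{(1+1/s)/2}\,2^{-J(s-1/2)}(1+J)^{d-1}.$$

Put $\epsilon=\epsilon_T/u$ and note that $T^{1+1/s}\epsilon_T^{-2}=T^{d+1}$. We partition $\{\psi_T^\nu\}$ in three stages.

1. By (5.3), the class splits into $\exp(CT^{d+1})$ sets of diameter at most $\epsilon_T$.
2. By Sudakov's inequality, each of these splits into $\exp\{CT^{d+1}u^{1/s}(1+J)^{2d-2}\}$ sets on which the remainders have diameter at most $\epsilon/2$.
3. On each resulting set the main parts have diameter at most $2\epsilon_T$. A volume argument splits it into $(Cu)^D$ sets on which they have diameter at most $\epsilon/2$.

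The final sets have diameter at most $\epsilon$, and counting them proves (5.4). $\square$

**Proof of Theorem 3.1, upper bounds.** The Fourier coefficients of $\psi_T$ are the values at $t/T$ of one fixed smooth function with compact support. Poisson summation therefore gives $\int_0^{2\pi}|\psi_T|\le C$. Hence the functions

$$D_T(\nu,\nu';\mathbf x)=\int_0^{2\pi}|\psi_T^\nu(\mathbf x,y)-\psi_T^{\nu'}(\mathbf x,y)|\,dy$$

are bounded by a universal constant.

Fix $\mathbf x$. Let $\Delta=F_\nu(\cdot|\mathbf x)-F_\mu(\cdot|\mathbf x)$, and let $\bar\Delta$ be its mean over $[0,2\pi]$. For $t\ne0$ the $t$th Fourier coefficient of $\Delta$ is $(2\pi it)^{-1}\int e^{-itg(\mathbf x)}(\nu-\mu)(dg)$. The cut-off functions in (2.2) telescope, so that

$$\Delta-\bar\Delta=\sum_TT^{-1}(\psi_T^\nu-\psi_T^\mu)\quad\text{in }L^2(0,2\pi).$$

Since $\Delta$ vanishes on $[1,2\pi]$, we have $\int|\Delta|\le\int_0^{2\pi}|\Delta-\bar\Delta|$. It follows that

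$$W(Q_\nu,Q_\mu)\le\sum_{T\le n}T^{-1}PD_T(\nu,\mu;\cdot)+C/n.\tag{5.8}$$

Fix $T\le n$, and let $\epsilon$ be the radius of the net used in (2.4). Let $\nu_a$ and $\nu_b$ be the net points closest to $\nu$ and $\mu$. The Cauchy–Schwarz inequality gives

$$P_nD_T(\nu,\mu;\cdot)\le P_n\int\sigma_{ab}\,(\psi_T^\nu-\psi_T^\mu)\,dy+4\sqrt{2\pi}\,\epsilon\le S_T(\nu)+S_T(\mu)+Ca_T.$$

Given the covariates, $S_T(\mu)$ is the maximum modulus of at most $e^{2H_T(\epsilon)}$ averages of independent, centred and bounded variables. Hoeffding's inequality yields $ES_T(\mu)\le Ca_T$.

The bounded class $\{D_T(\nu,\nu';\cdot)\}$ has a $C\epsilon$-net in $L^1(P_n)$ with at most $e^{2H_T(\epsilon)}$ elements. Symmetrization and the same inequality give

$$E\sup_{\nu,\nu'}|(P-P_n)D_T(\nu,\nu';\cdot)|\le Ca_T.$$

We insert these bounds into (5.8) and use the minimizing property of $\hat\nu$. This gives, with a universal constant,

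$$E\,W(\hat Q,Q_\mu)\le C\sum_{T\le n}a_T/T+C/n.\tag{5.9}$$

By (5.3),

$$a_T/T\le C_s(\Lambda/n)^{1/4}\,T^{-(3-1/s)/4}.\tag{5.10}$$

Summation over the dyadic $T$ proves (3.1).

Put $\beta=2d+1-1/s$ and $T_*=n^{1/\beta}$. By (5.10), the terms with $T\ge T_*$ contribute at most $Cn^{-\rho}$ to (5.9). For $T<T_*$ apply (5.4) with $u=(T_*/T)^{\beta\rho_0}$. We have $T^{d+1}/n=\epsilon_T^2(T/T_*)^\beta$, and therefore $T^{d+1}u^{1/s}/n=(\epsilon_T/u)^2$. Since $\epsilon_T/T=T^{-\beta\rho}$, we obtain

$$a_T/T\le C\,\frac{\epsilon_T}{Tu}\log^d(eu)\le C\,n^{-\rho}\,(T_*/T)^{\beta(\rho-\rho_0)}\log^d(eT_*/T).$$

If $\rho<\rho_0$, these terms sum to $O(n^{-\rho})$. Otherwise they sum to $O(n^{-\rho_0}\log^{d+1}n)$.

Finally, for $d\ge2$ and $s\ge2$ we have $1-2\rho=(d-1)/\beta>1/5\ge1-2\rho_0$, so that $\rho<\rho_0$. $\square$

### Lower bounds for the surface

We start from hyperplanes with many different slopes and bend each of them slightly in the first coordinate.

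Let $\mathbf X$ be uniform. Fix integers $1\le M\le T$ and an amplitude $\gamma\in(0,1]$. We also fix three smooth functions:

- a non-zero function $\zeta$, supported in $[0,1/12]$, with $0\le\zeta\le1/2$;
- a function $b$, supported in $(0,1)$, with $0\le b\le1$ and $b=1$ on $[1/4,3/4]$;
- a symmetric, compactly supported density $\varphi$, which is positive on $[-2d-5,2d+5]$ and equals $\varphi_0=1/(4d+12)$ on $[-d-3,d+3]$.

Put $b_j(x_1)=b(Mx_1-j)$ for $0\le j<M$. The set of slopes

$$\mathcal B=\big\{T^{-1}(Mm_1,m_2,\dots,m_d):m_k\in\mathbb N_0\big\}\cap[0,1)^d$$

has $N_0\asymp T^d/M$ elements. Let $\theta=(\theta_\lambda)$ be an array of signs indexed by $\lambda=(j,B,l)$, where $0\le j<M$, $B\in\mathcal B$ and $0\le l<T$. Put

$$\eta_j(e,B)=\gamma\sum_l\theta_{j,B,l}\,\zeta(Te-l),$$

so that $|\eta_j|\le1/2$.

Draw $\varepsilon\sim\varphi$ and, independently, $B$ uniformly from $\mathcal B$. Given $(\varepsilon,B)$, draw independent signs $\xi_j$ with means $\eta_j(\varepsilon,B)$. Define the additive surface

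$$G(\mathbf x)=\varepsilon+B^\top\mathbf x+\frac1{12T}\sum_{j}\xi_jb_j(x_1).\tag{5.11}$$

Let $f_\theta$, $F_\theta$ and $Q_\theta$ be the conditional density, distribution function and quantile function of $Y=G(\mathbf X)$.

**Lemma 5.2.** *There are $c,c_1>0$, depending only on $d$, with the following property. If $n\gamma^2M\le c_1T^{2d+1}$, then every estimate $\bar Q$ satisfies*

$$\max_\theta E_\theta\int\!\!\int_{1/4}^{3/4}|\bar Q-Q_\theta|\,d\alpha\,d\mathbf x\ge c\,\gamma\,M^{1/2}\,T^{-(d+2)/2}.$$

**Proof.** *Step 1: neighbouring arrays are hard to distinguish.* At a given $\mathbf x$ at most one $b_j$ is non-zero. Conditioning on $B$ and this $\xi_j$ gives $f_\theta=f_0+\sum_\lambda\theta_\lambda e_\lambda$, where $f_0$ corresponds to $\theta=0$ and

$$e_\lambda=\frac{\gamma\varphi_0}{2N_0}\Big\{\zeta\Big(T(y-B^\top\mathbf x)-l-\frac{b_j(x_1)}{12}\Big)-\zeta\Big(T(y-B^\top\mathbf x)-l+\frac{b_j(x_1)}{12}\Big)\Big\}.$$

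Since $|\eta_j|\le1/2$, we have $f_0/2\le f_\theta\le3f_0/2$. All $e_\lambda$ vanish unless $y\in[-1,d+2]$, and there $f_0=\varphi_0$. Consider two arrays that differ only at $\lambda$. The Kullback–Leibler divergence between the corresponding laws of the sample is at most

$$Cn\iint e_\lambda^2\le\frac{Cn\gamma^2}{N_0^2TM}\le\frac{Cn\gamma^2M}{T^{2d+1}}\le\frac12,\tag{5.12}$$

provided that $c_1$ is small.

*Step 2: size of the perturbations.* Let $E_\lambda=\int_{-\infty}^ye_\lambda$ and $\tau^2=\gamma^2/(N_0T^2)$. Then $|E_\lambda|\le C\gamma/(N_0T)$. Moreover, $E_\lambda$ vanishes unless $b_j(x_1)\ne0$ and $T(y-B^\top\mathbf x)-l\in[-1/12,1/6]$. At any point there is thus at most one non-zero $E_\lambda$ for each $B$, and

$$\sum_\lambda E_\lambda^2\le C\tau^2\,1\{-1\le y\le d+2\}.\tag{5.13}$$

*Step 3: the perturbations cannot cancel.* We claim that, for all real coefficients $c_\lambda$,

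$$\iint\Big(\sum_\lambda c_\lambda E_\lambda\Big)^2dy\,d\mathbf x\ge\frac{c\,\tau^2}{MN_0T}\sum_\lambda c_\lambda^2.\tag{5.14}$$

The Fourier transform in $y$ at the frequency $Tu$ is

$$\int e^{iTuy}E_\lambda\,dy=-\frac{\gamma\varphi_0}{N_0T^2}\,\frac{\hat\zeta(u)}u\,\sin\Big(\frac{u\,b_j(x_1)}{12}\Big)\,e^{iul+iTuB^\top\mathbf x},\qquad\hat\zeta(u)=\int\zeta(t)e^{iut}dt.$$

Restrict to $u\in[4\pi,6\pi]$ and to $x_1=(j+z_1)/M$ with $z_1\in[1/4,3/4]$. There the sine is at least $\sqrt3/2$, and $|\hat\zeta(u)|\ge\cos(\pi/4)\int\zeta$. Indexing $B$ by $\mathbf m=(m_1,\dots,m_d)$, we see that the transform of $\sum c_\lambda E_\lambda$ has modulus at least

$$\frac{c\gamma}{N_0T^2}\Big|\sum_{\mathbf m}e^{ium_1j}\Big(\sum_lc_{j,\mathbf m,l}\,e^{iul}\Big)e^{iu(m_1z_1+m_2x_2+\dots+m_dx_d)}\Big|.$$

The range of $(z_1,x_2,\dots,x_d)$ contains a cube of side $2\pi/u\in[1/3,1/2]$, on which the exponentials indexed by $\mathbf m$ are orthogonal. The functions $e^{iul}$ are orthogonal on $[4\pi,6\pi]$. We integrate the square first over this cube and then over $u$, and we sum over $j$. The changes of variables contribute the factor $T/M$. Plancherel's theorem now bounds the left side of (5.14) from below by $c\gamma^2(N_0^2T^3M)^{-1}\sum c_\lambda^2$, as claimed.

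*Step 4: conclusion.* Give $\theta$ the uniform prior, and let $\theta'$ be a conditionally independent draw from the posterior. Each $\theta'_\lambda$ is a randomized test for $\theta_\lambda$. By (5.12), Pinsker's inequality and convexity of the total variation distance, $P(\theta'_\lambda\ne\theta_\lambda)\ge1/4$.

Put $\Delta=F_\theta-F_{\theta'}$. There are $MN_0T$ indices $\lambda$, so (5.14) gives $E\|\Delta\|_2^2\ge c\tau^2$. Both $\theta$ and $\theta'$ are uniformly distributed, so Khintchine's inequality and (5.13) give $E\|\Delta\|_4^4\le C\tau^4$. Hölder's inequality

$$E\|\Delta\|_2^2\le(E\|\Delta\|_1)^{2/3}(E\|\Delta\|_4^4)^{1/3}$$

then implies $E\|\Delta\|_1\ge c\tau$.

We have $G(\mathbf x)-\varepsilon\in[-1,d+1]$, and the quartiles of $\varepsilon$ are $\pm(d+3)$. Hence all $F_\theta$ take values in $[1/4,3/4]$ on $[-1,d+2]$, and they coincide outside this interval. It follows that

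$$\|\Delta\|_1=\int\!\!\int_{1/4}^{3/4}|Q_\theta-Q_{\theta'}|\,d\alpha\,d\mathbf x.$$

The pairs $(\bar Q,\theta)$ and $(\bar Q,\theta')$ have the same law. By the triangle inequality the Bayes risk of $\bar Q$ is at least $c\tau/2$, and $\tau\asymp\gamma M^{1/2}T^{-(d+2)/2}$. $\square$

**Proof of Theorem 3.1, lower bounds.** Take $\gamma=1$, $T=\lceil Cn^{1/\beta}\rceil$ and $M=\lfloor T^{1/s}\rfloor$. For large $C$, Lemma 5.2 applies and gives the bound $cn^{-\rho}$. Since $M^s\le T$, the components of (5.11) are bounded in $C^s$ uniformly in $n$. A fixed increasing affine transformation of $Y$ therefore maps all these surfaces into $\mathcal G$. It changes the loss by a constant factor and keeps the conditional densities bounded.

The bound $cn^{-\rho_0}$ is the classical one for univariate regression. Take $G(\mathbf x)=\varepsilon+cM^{-s}\sum_j\theta_jb_j(x_1)$ with fixed signs $\theta_j$. Let the density of $\varepsilon$ have a smooth square root supported in $[1/4,3/4]$. Neighbouring hypotheses then have squared Hellinger distance $O(nM^{-2s-1})$. Assouad's lemma with $M\asymp n^{1/(2s+1)}$ gives the risk bound $cM^{-s}$. $\square$

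**Proof of Theorem 3.3.** Take $M=1$, $\gamma=T^{-3}$ and $T=\lceil Cn^{1/(2d+7)}\rceil$, and regard $(B,\xi_0)$ as the type. Given the type, $\varepsilon$ has a density proportional to $\varphi(e)\{1+\xi_0\eta_0(e,B)\}$. This density has three uniformly bounded derivatives, so (2.5)–(2.8) hold for large $L$.

The quantiles at levels in $A$ lie in $[-d-4,2d+4]$. On this interval $f_\theta\ge\frac12\min_{|e|\le2d+5}\varphi(e)$, which gives (3.3). Lemma 5.2 yields the bound $cT^{-(d+8)/2}$. $\square$

### Marginal effects

Call a class of functions on a bounded box in $\mathbb R^k$ *regular* if it is uniformly bounded, uniformly Lipschitz and has uniform entropy at most $C/\epsilon$. The next lemma is a quantitative form of the fact that convex hulls preserve the Donsker property [see van der Vaart and Wellner (1996), Section 2.10].

**Lemma 5.3.** *Let $\mathcal H$ be regular, and let $\bar{\mathcal H}$ be its closed absolutely convex hull. Let $(a_i,\xi_i)$ be independent copies of $(a,\xi)$, where $a$ is real and $\xi$ lies in the box whenever $a\ne0$. Then, for $0<\delta\le\infty$,*

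$$E\sup_{u\in\bar{\mathcal H},\ \|u\|_\infty\le\delta}\big|(P_n-P)\{a\,u(\xi)\}\big|\le C\,(\delta\wedge1)^{1/(k+1)}\,(Ea^2/n)^{1/2}.$$

*The constant depends only on $k$, the regularity constants and an upper bound for the diameter of the box.*

**Proof.** For $\epsilon\le1$ partition the box into $O(\epsilon^{-k})$ cells of diameter at most $\epsilon$. Let $\Pi u$ be the step function that agrees with $u$ at one fixed point of each cell. If $\|u\|_\infty\le\delta$, then

$$|(P_n-P)(a\,\Pi u)|\le C(\delta\wedge1)\sum_{\text{cells}}|(P_n-P)(a1_{\text{cell}})|.$$

By the Cauchy–Schwarz inequality, the right side has expectation at most $C(\delta\wedge1)\epsilon^{-k/2}(Ea^2/n)^{1/2}$.

By linearity, the supremum of $|(P_n-P)\{a(u-\Pi u)\}|$ over $\bar{\mathcal H}$ equals the supremum over $\mathcal H$. The class $\{u-\Pi u:u\in\mathcal H\}$ has uniform radius $C\epsilon$ and uniform entropy at most $C/t$ at scale $t$. Symmetrization and Dudley's bound show that this supremum has expectation at most $C\epsilon^{1/2}(Ea^2/n)^{1/2}$. Take $\epsilon=(\delta\wedge1)^{2/(k+1)}$. $\square$

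From now on let $r_n=(nh)^{-1/2}$ and $D(\mathbf z)=\|\tilde F-F\|_{\mathbf z}$.

**Lemma 5.4.** *Under the assumptions of Theorem 3.2, the class $\{\partial_y^aF_v:0\le a\le3,\ v\text{ a type}\}$ is regular on $[0,1]^d\times[-R-1,R+1]$. Moreover,*

$$\sup_{\mathcal S}D=O_p\big(r_n^{1/(d+2)}\big),\qquad\frac1h\int_{\mathcal S}D^2(\mathbf z)\,d\mathbf z=o_p(r_n).$$

**Proof.** By (2.5) and (2.6), the point $e=g^{-1}(y,\mathbf x)$ stays in a fixed compact interval. It is Lipschitz in $(y,\mathbf x)$, and also in $g$ for the uniform norm over that interval. For $a\le3$, the function $\partial_y^aF_v$ is a polynomial in $1/\partial_eg(e,\mathbf x)$ and in $\Phi^{(j)}(e)$ and $\partial_e^jg_k(e,x_k)$ with $j\le3$. It is therefore bounded and Lipschitz, and it depends on the functions $\Phi^{(j)}$ and $\partial_e^jg_k$ in a Lipschitz manner for the uniform norm.

The $\Phi^{(j)}$ are Lipschitz functions of one variable. The $\partial_e^jg_k$ are functions of two variables with bounded second derivatives. Both classes have entropy $O(1/\epsilon)$, which proves regularity. This is the only place in the proof of Theorem 3.2 where additivity is used.

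It follows that the class $\mathcal H$ of all functions $\langle F_v,F_{v'}\rangle_{\mathbf z}$ and $\ell_{F_v}(\mathbf z,y)$ is regular on $\mathcal S\times[-R-1,R+1]$. Here we use that $\ell_u$ depends on $y$ only through its projection onto $[-R-1,R+1]$. Put

$$u=\tilde F-F,\qquad\Gamma=\|\tilde F\|_{\mathbf z}^2-\|F\|_{\mathbf z}^2-2\ell_u,\qquad a=h^{-1}1\{\mathbf X\in\mathcal S\}.$$

Then $\Gamma/6\in\bar{\mathcal H}$ and $Ea^2\le C/h$. By (2.9) we have $P(a\Gamma)=P(aD^2)$. The definition of $\tilde F$ gives, with $P_n$ the average over $\mathcal I'$,

$$P(aD^2)\le(P-P_n)(a\Gamma)+1/n.\tag{5.15}$$

Lemma 5.3 with $\delta=\infty$ shows that $P(aD^2)=O_p(r_n)$.

The function $D$ is bounded and Lipschitz. Every ball of radius $t\le1$ centred in $\mathcal S$ has mass at least $ct^d$ under the measure $a\,dP$. Hence $\sup_{\mathcal S}D^{d+2}\le CP(aD^2)$, which is the first bound.

The function $\phi=(\chi u)''(\cdot|\mathbf z)$ has a Lipschitz derivative. If $|\phi'|=t$ at some point, then $|\phi'|\ge t/2$ on an interval of length $ct$, and therefore $D^2(\mathbf z)=\int\phi^2\ge ct^5$. Thus $|(\chi u)'''|\le CD^{2/5}$ and $|\Gamma|\le CD^{2/5}$. By the first bound, $\sup|\Gamma|\le\delta_n$ over $\mathbf z\in\mathcal S$ with probability tending to one. We apply Lemma 5.3 to (5.15) once more, now with $\delta=\delta_n$, and obtain $P(aD^2)=o_p(r_n)$. Since $p$ is bounded below, this is the second bound. $\square$

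**Proof of Theorem 3.2.** *Step 1: inversion of the pilot.* The function $\chi(\tilde F-F)$ has compact support in $y$, so that

$$\sup_{|y|\le R}\big(|\tilde F-F|+|\tilde F'-F'|\big)(y|\mathbf z)\le CD(\mathbf z).$$

By (3.3) and Lipschitz continuity, $F'\ge c_0/2$ in a fixed neighbourhood of the quantiles at levels in $A$. Lemma 5.4 therefore shows that, with probability tending to one, the following holds on $A\times\mathcal S$:

$$|\tilde Q-Q|+|\tilde f_\alpha-f_\alpha|\le CD,\qquad|\tilde Q|\le R,\qquad\tilde f_\alpha\ge c_0/2.\tag{5.16}$$

By the implicit function theorem, $\tilde Q$ and $\tilde f_\alpha$ are then Lipschitz in $(\alpha,\mathbf z)$ with a fixed constant. This event depends only on $\mathcal I'$, and we work on it.

The mean value theorem gives $\alpha-F(\tilde Q|\mathbf z)=F'(\bar y|\mathbf z)(Q-\tilde Q)$ for some $\bar y$ between $Q$ and $\tilde Q$. With (5.16) we obtain

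$$|\tilde Q+u_{\mu,\alpha}-Q|\le CD^2,\qquad|u_{\mu,\alpha}|\le CD.\tag{5.17}$$

In particular, $u_{\mu,\alpha}\in\mathcal U$ for all $\alpha\in A$ with probability tending to one.

*Step 2: the weights.* Condition on $\mathcal I'$. By Lemma 5.4 and Step 1, the class $\{u_{v,\alpha}:v\text{ a type},\ \alpha\in A\}$ is regular on $\mathcal S$, with constants that do not depend on $n$. Its closed convex hull contains $\mathcal U$.

The variables $\mathbb B_\omega u$ and $\mathbb Mu$ have the same expectation

$$\mathbb M_0u=\int K_h(x_1-z_1)\,u(\mathbf z)\,p_{\underline1}(z_{\underline1})\,d\mathbf z.$$

Lemma 5.3 with $a=\omega(\mathbf X)K_h(x_1-X_1)$ and $\delta=\delta_n$ gives $\sup_{\mathcal U}|\mathbb B_\omega u-\mathbb M_0u|=o_p(r_n)$. Next apply the lemma with $a=1$ and $\xi=(t,X_{\underline1})$, and integrate over $t$ against the kernel. This gives $\sup_{\mathcal U}|\mathbb Mu-\mathbb M_0u|=O_p(n^{-1/2})=o_p(r_n)$.

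By (3.2), the histogram estimate $\tilde\omega$ is uniformly consistent. The criterion (2.10) is therefore $o_p(1)$ at $w_i=\omega(\mathbf X_i)$, and hence also at $\hat w$. Thus

$$\max_{i\in\mathcal I}|\hat w_i-\omega(\mathbf X_i)|=o_p(1),\qquad\sup_{\alpha\in A}|\mathbb B_{\hat w}u_{\mu,\alpha}-\mathbb Mu_{\mu,\alpha}|=o_p(r_n).\tag{5.18}$$

*Step 3: the systematic part.* Put

$$U_i=F(Y_i|\mathbf X_i),\qquad t_i(\alpha)=F(\tilde Q(\alpha|\mathbf X_i)|\mathbf X_i),\qquad c_i(\alpha)=\hat w_i/\tilde f_\alpha(\mathbf X_i).$$

Then (2.11) equals $\mathbb M\tilde Q(\alpha|\cdot)+\mathbb B_{\hat w}u_{\mu,\alpha}+Z^{\mathcal I}(\alpha)$, where

$$Z^{\mathcal I}(\alpha)=\frac2n\sum_{i\in\mathcal I}K_h(x_1-X_{i1})\,c_i(\alpha)\big(t_i(\alpha)-1\{U_i\le t_i(\alpha)\}\big).$$

By (5.17) and (5.18), the first two terms sum to $\mathbb MQ(\alpha|\cdot)+O(\mathbb MD^2)+o_p(r_n)$, uniformly in $\alpha$. Given $\mathcal I'$, the variable $\mathbb MD^2$ has expectation at most $Ch^{-1}\int_{\mathcal S}D^2$. By Lemma 5.4 it is $o_p(r_n)$.

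The class $\{Q(\alpha|\cdot):\alpha\in A\}$ is regular, so that $\mathbb MQ-\mathbb M_0Q=O_p(n^{-1/2})$ uniformly in $\alpha$, as in Step 2. By (2.5)–(2.8) and dominated convergence, $F$ is twice continuously differentiable. By (3.3), $\partial_{x_1}^2Q$ is then continuous. A Taylor expansion gives, uniformly on $A$,

$$\mathbb M_0Q(\alpha|\cdot)=q_1(\alpha|x_1)+\kappa_2(K)h^2\partial_{x_1}^2q_1(\alpha|x_1)+o(h^2).\tag{5.19}$$

Note that $h^2=O(r_n)$ by (3.4).

*Step 4: the stochastic part.* Let $Z_0^{\mathcal I}$ be defined like $Z^{\mathcal I}$, with $\omega(\mathbf X_i)/f_\alpha(\mathbf X_i)$ and $\alpha$ in place of $c_i(\alpha)$ and $t_i(\alpha)$. Condition on $\mathcal I'$ and on the covariates in $\mathcal I$. The weights are then fixed, and the $U_i$, $i\in\mathcal I$, are independent and uniform.

With probability tending to one, at most $Cnh$ summands are non-zero, the $c_i$ are uniformly bounded and Lipschitz, and the $t_i$ are increasing and uniformly Lipschitz. The independent centred summands of $\sqrt{nh}\,(Z^{\mathcal I}-Z_0^{\mathcal I})$ then have two properties:

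- they are uniformly $O(r_n)$;
- their expected squared oscillations over an interval of levels of length $\eta$ sum to at most $C\eta$.

The bracketing numbers are therefore $O(\epsilon^{-2})$. The bracketing theorem for sums of independent processes [van der Vaart and Wellner (1996), Theorem 2.11.9] shows that the process is asymptotically equicontinuous. By (5.16) and (5.18), its conditional variance tends to zero in probability at every $\alpha$. Passing to subsequences along which these statements hold almost surely, we conclude that $\sup_A|Z^{\mathcal I}-Z_0^{\mathcal I}|=o_p(r_n)$.

The average of $Z_0^{\mathcal I}$ and $Z_0^{\mathcal I'}$ is $Z_n$. The same bracketing argument applies to $\sqrt{nh}\,Z_n$. Its covariance is

$$(\alpha\wedge\alpha'-\alpha\alpha')\,h\,E\Big[\frac{K_h^2(x_1-X_1)\,\omega^2(\mathbf X)}{f_\alpha(\mathbf X)f_{\alpha'}(\mathbf X)}\Big],$$

which converges to (3.5). Lindeberg's condition holds because the summands are $O(r_n)$. This proves the weak convergence, and it proves the asserted expansion with $\check q$ in place of $\hat q_1$.

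*Step 5: rearrangement.* We now have $\check q=q_1(\cdot|x_1)+r_nV_n$, where $V_n$ is bounded in probability and asymptotically equicontinuous. Also $c\le\partial_\alpha q_1\le C$ on $A$. Put

$$v_n=\sup\{\check q(\alpha')-\check q(\alpha):\ \alpha,\alpha'\in A,\ \alpha'\le\alpha+1/n\}.$$

Pairs with $\alpha-\alpha'>2r_n\|V_n\|_\infty/c$ give a negative difference. For the remaining pairs, equicontinuity bounds the difference by $C/n+o_p(r_n)$. Hence $v_n=o_p(r_n)$.

Fix $\alpha\in(\alpha_0,\alpha_1]$. We have $\check q\le\check q(\alpha)+v_n$ on $[\alpha_0,\alpha]$, and $\check q\ge\check q(\alpha)-v_n$ on $A\cap[\alpha-1/n,\alpha_1]$. Definition (2.12) therefore gives $|\hat q_1(\alpha|x_1)-\check q(\alpha)|\le v_n$, which proves the expansion.

*Step 6: uniformity.* Apply Steps 1–4 along an arbitrary sequence $\mu_n$ that satisfies (3.3). The constants in these steps do not depend on $\mu_n$, and (5.19) is replaced by the uniform bound $\mathbb M_0Q-q_1=O(h^2)$. Thus $\sup_A|\check q-q_1|=O_p(r_n)$. The rearrangement (2.12) preserves order, commutes with the addition of constants and leaves the increasing function $q_1(\cdot|x_1)$ unchanged. Hence $\sup_\alpha|\hat q_1-q_1|\le\sup_A|\check q-q_1|$, which completes the proof. $\square$
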